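# Chebyshev Consensus under Switching Topologies: Exact Rates, and Optimal Acceleration without Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Chebyshev consensus iteration of Montijano, Montijano and Sagüés on $N$ agents with switching, symmetric, stochastic weights whose nontrivial eigenvalues lie in $[\lambda_{\min},\lambda_{\max}]$. We replace their sufficient condition for convergence by a formula for the worst-case rate when the weights may change every $D$ rounds. The formula is an upper bound for all $D$ and all parameters, and it is attained whenever $|\lambda_{\min}|\le\lambda_{\max}<\cos(\pi/N)$. Arbitrary switching is the case $D=1$. With $g=1-\lambda_{\max}$, the formula shows that every tuning loses a factor of order $\ln D$ when $\lambda_{\min}\le0$ and $16\le D\le 1/(2\sqrt g)$. We then remove this loss with a restarted recurrence. If changes are at least $D$ rounds apart, and $D$ and $g$ are known, it reaches relative error $\varepsilon$ in $O\big((g^{-1/2}+(gD)^{-1})\ln(e/\varepsilon)\big)$ rounds without detecting the changes. This order was previously obtained with a change detector. For $g\le1/16$ and $\varepsilon\le 1/9$, we prove that no deterministic algorithm improves on it uniformly in $N$.

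## I. Introduction

In the average consensus problem, a group of agents computes the mean of their initial values by exchanging messages with their neighbors. On a fixed network with spectral gap $g$, repeated averaging needs of order $1/g$ rounds per digit of accuracy. Chebyshev acceleration [2] reduces this to $1/\sqrt g$.

Montijano, Montijano and Sagüés [1] ran the Chebyshev recurrence with a different weight matrix at every round. Their main result [1, Theorem V.5] is a sufficient condition for convergence on connected graphs with symmetric weights. The condition is the same whether the network changes at every round or only rarely, and their simulations converge well outside it.

Much is now known about arbitrary variation. The square-root gain of fixed networks [3] is lost in the worst case [4], even when few links change per round [5], [6]. With constant coefficients the recurrence becomes the heavy-ball method, for which Ugrinovskii, Petersen and Shames [7] derived a stability region from the circle criterion. Rotating trajectories give lower bounds for that method on strongly convex functions [8], [9]. None of these results gives the rate of the Chebyshev iteration as a function of the time between changes. For general switched systems, such rates are computed numerically [10].

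The closest work on that question is the WAVE algorithm of Dvinskikh et al. [11]. If changes are at least $D$ rounds apart, WAVE needs $O\big((g^{-1/2}+(gD)^{-1})\ln(e/\varepsilon)\big)$ rounds. It assumes an ideal detector that reports each change to all agents before the new weights are used. The detector is replaced by flooding only when $D$ is at least of order $g^{-1/2}\ln N$.

This paper makes three contributions, all for symmetric weights.

1. We find the worst-case rate of the iteration of [1] when the weights may change every $D$ rounds (Theorem IV.2). The rate is attained by nonnegative weights if $|\lambda_{\min}|\le\lambda_{\max}<\cos(\pi/N)$, so in that range we obtain a necessary and sufficient condition.
2. We give a restarted recurrence whose worst-case contraction is not worsened at all by an undetected change (Theorem V.1). It attains the order of [11] for every $D$ with no detector. Unlike WAVE, it needs a lower bound on $D$.
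3. We prove a matching lower bound on large networks, valid even for nonlinear algorithms that know all future graphs (Theorem V.3).

Section II fixes the notation and Section III describes the two algorithms. Sections IV and V analyze them. Section VI evaluates the formulas on an example, and Section VII concludes. The longer proofs are in the Appendix.

## II. Background on Chebyshev Polynomials and Switching Networks

The Chebyshev polynomials $T_t$ and $U_t$ of the first and second kind satisfy $T_t(\cos\theta)=\cos t\theta$ and $U_{t-1}(\cos\theta)=\sin t\theta/\sin\theta$, with $U_{-1}=0$. Equivalently,
$$\big(y+\sqrt{y^2-1}\big)^t=T_t(y)+U_{t-1}(y)\sqrt{y^2-1}.\tag{1}$$
As in [1], we write $\tau(y)=y-\sqrt{y^2-1}$ for $y\ge1$ and $\kappa_1(h)=h+\sqrt{h^2+1}$ for $h\ge0$. Thus $\ln\kappa_1=\operatorname{arsinh}$, and $\frac12\tau(y)^{-n}\le T_n(y)\le\tau(y)^{-n}$.

In round $n\ge1$ the agents use a matrix $\mathbf A(n)=[a_{ij}(n)]$, and agents $i,j$ are linked when $a_{ij}(n)>0$. We denote by $\bar{\mathbf x}$ the vector whose entries all equal the mean of $\mathbf x(0)$. Norms are Euclidean.

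**Assumption II.1 (Weights).** Each $\mathbf A(n)$ is symmetric and nonnegative, has positive diagonal, and satisfies $\mathbf A(n)\mathbf 1=\mathbf 1$. The nonzero entries are bounded below by a positive constant independent of $n$.

**Assumption II.2 (Spectrum).** The eigenvalues of each $\mathbf A(n)$ on $\mathbf 1^\perp$ lie in $[\lambda_{\min},\lambda_{\max}]$, where $-1<\lambda_{\min}<\lambda_{\max}<1$.

A sequence satisfying both assumptions is *admissible*, and $g=1-\lambda_{\max}$ is its *gap*. A *change* is a round $n\ge2$ with $\mathbf A(n)\ne\mathbf A(n-1)$. The sequence has *dwell time* $D$ if any two changes are at least $D$ rounds apart. It is *$D$-clocked* if it is constant on each block $\{jD+1,\dots,(j+1)D\}$. A $D$-clocked sequence has dwell time $D$. For $D=1$ neither notion restricts the sequence, which is the setting of [1].

## III. Consensus Algorithms Using Chebyshev Polynomials

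The iteration of [1] has parameters $-1<\lambda_m<\lambda_M<1$. Put
$$c=\frac{2}{\lambda_M-\lambda_m},\qquad d=\frac{\lambda_M+\lambda_m}{\lambda_M-\lambda_m},\qquad \mathbf B(n)=c\mathbf A(n)-d\mathbf I,$$
so that $c>1$ and $c-d>1$. Then $\mathbf x(1)=\mathbf B(1)\mathbf x(0)/(c-d)$ and, for $n\ge2$,
$$\mathbf x(n)=2\frac{T_{n-1}(c-d)}{T_n(c-d)}\mathbf B(n)\mathbf x(n-1)-\frac{T_{n-2}(c-d)}{T_n(c-d)}\mathbf x(n-2).\tag{2}$$
The scaled error $\mathbf e(n)=T_n(c-d)(\mathbf x(n)-\bar{\mathbf x})$ lies in $\mathbf 1^\perp$. With the convention $\mathbf e(-1)=\mathbf B(1)\mathbf e(0)$, it satisfies
$$\mathbf e(n)=2\mathbf B(n)\mathbf e(n-1)-\mathbf e(n-2),\qquad n\ge1.\tag{3}$$

The second algorithm runs the same recurrence on $\mathbf A(n)$ itself, in windows of $K$ rounds. Each agent transmits one number per round.

> **Algorithm 1 (Restarted consensus, agent $i$).** For $n_0=0,K,2K,\dots$:
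> 1. Set $u_i(-1)=-x_i(n_0)$ and $u_i(0)=x_i(n_0)$.
> 2. For $j=1,\dots,K$, set $u_i(j)=2\sum_l a_{il}(n_0+j)\,u_l(j-1)-u_i(j-2)$.
> 3. Set $x_i(n_0+K)=\big(u_i(K)+u_i(K-1)\big)/(4K)$.

Restarted windows are also used in [11]. Step 2 is the classical leapfrog scheme, and gossip with Jacobi polynomials, which include $U_t$, is studied on fixed graphs in [12]. The robustness to undetected changes comes from the particular start and output in Steps 1 and 3.

Both analyses use the following identity.

**Lemma III.1.** *Suppose $\mathbf u(j)=2\mathbf Y\mathbf u(j-1)-\mathbf u(j-2)$ for $t$ consecutive steps, with $\mathbf Y$ constant. Over these steps the pair $(\mathbf u(j)+\mathbf u(j-1),\ \mathbf u(j)-\mathbf u(j-1))$ is multiplied by*
$$\begin{pmatrix}T_t(\mathbf Y)&(\mathbf Y+\mathbf I)U_{t-1}(\mathbf Y)\\(\mathbf Y-\mathbf I)U_{t-1}(\mathbf Y)&T_t(\mathbf Y)\end{pmatrix}.$$

*Proof.* For a scalar $y$, one step multiplies the pair by $yI+E$, where $E=\begin{pmatrix}0&y+1\\y-1&0\end{pmatrix}$. Since $E^2=(y^2-1)I$, equation (1) gives $(yI+E)^t=T_t(y)I+U_{t-1}(y)E$. This is a polynomial identity, so it holds for $\mathbf Y$. ∎

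## IV. Analysis of the Chebyshev Iteration with a Switching Topology

We bound the growth of (3) in a family of quadratic norms, which is a standard way to estimate a joint spectral radius. We then show that here the best norm of the family gives the exact answer.

Let $a=c\lambda_{\min}-d$ and $b=c\lambda_{\max}-d$. For $s\in(-1,1)$, put $\omega=\sqrt{(1-s)/(1+s)}$ and
$$\mathbf z(n)=\big(\omega(\mathbf e(n)+\mathbf e(n-1)),\ \mathbf e(n)-\mathbf e(n-1)\big),\qquad h_t(s)=\max_{y\in[a,b]}\frac{|(y-s)\,U_{t-1}(y)|}{\sqrt{1-s^2}}.$$
For $t\ge1$, the function $h_t$ is positive and continuous, and it tends to infinity as $s\to\pm1$. Hence the minima below exist.

**Lemma IV.1.** *If $\mathbf A$ is constant in rounds $n+1,\dots,n+t$, then $\|\mathbf z(n+t)\|\le\kappa_1(h_t(s))\,\|\mathbf z(n)\|$.*

*Proof.* Use an orthonormal eigenbasis of $\mathbf B$ on $\mathbf 1^\perp$. By Lemma III.1, the two coordinates of $\mathbf z$ belonging to an eigenvalue $y\in[a,b]$ are multiplied by
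$$G_t(y)=\begin{pmatrix}T_t(y)&f+k\\f-k&T_t(y)\end{pmatrix},$$
where
$$f=\frac{U_{t-1}(y)}2\Big(\omega(y+1)+\frac{y-1}{\omega}\Big)=\frac{(y-s)U_{t-1}(y)}{\sqrt{1-s^2}},\qquad k=\omega\frac{\partial f}{\partial\omega}.\tag{4}$$
Identifying $\mathbb R^2$ with $\mathbb C$, we have
$$G_t(y)\zeta=\mu\zeta+\nu\bar\zeta,\qquad \mu=T_t(y)-\mathrm ik,\qquad\nu=\mathrm if.\tag{5}$$
Since $\det G_t(y)=1$, we get $|\mu|^2=1+f^2$. Therefore $\|G_t(y)\|=|\mu|+|\nu|=\kappa_1(|f|)$. ∎

Define
$$\rho_D=\tau(c-d)\min_{|s|<1}\kappa_1(h_D(s))^{1/D},\qquad \bar\rho_D=\tau(c-d)\min_{|s|<1}\ \max_{D\le t<2D}\kappa_1(h_t(s))^{1/t}.\tag{6}$$

**Theorem IV.2 (Exact rate).** *Fix $D\ge1$ and any parameters $\lambda_m,\lambda_M$ in (2).*

*(i) There is a constant $C=C(a,b,D)$ such that, for every $N$, every admissible $D$-clocked sequence and every $\mathbf x(0)$,*
$$\|\mathbf x(n)-\bar{\mathbf x}\|\le C\rho_D^{\,n}\,\|\mathbf x(0)-\bar{\mathbf x}\|.$$

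*(ii) If $|\lambda_{\min}|\le\lambda_{\max}<\cos(\pi/N)$, there are an admissible $D$-clocked sequence on $N$ agents and an $\mathbf x(0)$ with*
$$\limsup_{n\to\infty}\rho_D^{-n}\|\mathbf x(n)-\bar{\mathbf x}\|>0.$$
*In this case, (2) reaches consensus for all admissible $D$-clocked sequences and all initial values if and only if $\rho_D<1$.*

*(iii) For admissible sequences with dwell time $D$, the bound in (i) holds with $\bar\rho_D$ in place of $\rho_D$. Moreover, $\bar\rho_D=\rho_D$ if $D=1$ or if $[\lambda_m,\lambda_M]\subseteq[\lambda_{\min},\lambda_{\max}]$.*

*Proof.* See the Appendix. ∎

The condition of [1, Theorem V.5] is $\kappa_1(x_{\max})\tau(c-d)<1$, where $x_{\max}=\max\{|a|,|b|\}$. It corresponds to taking $D=1$ and $s=0$ in (6). The following corollaries make the improvement explicit.

**Corollary IV.3 (Arbitrary switching).** *Let $m=(a+b)/2$ and $r=(b-a)/2$. Then $\rho_1=\kappa_1(h)\tau(c-d)$, where*
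$$h=\begin{cases}r/\sqrt{1-m^2}&\text{if } |m|\,x_{\max}\le1,\\[2pt] \sqrt{x_{\max}^2-1}&\text{otherwise.}\end{cases}$$
*We have $h<x_{\max}$ unless $m=0$.*

*Proof.* Here $h_1(s)=(r+|m-s|)/\sqrt{1-s^2}$. By symmetry assume $m\ge0$, so that $x_{\max}=b$. The minimum is attained with $0\le s\le m$. There $h_1(s)=(b-s)/\sqrt{1-s^2}$, whose derivative has the sign of $bs-1$. The minimizer is therefore $\min\{m,1/b\}$, which is positive unless $m=0$. ∎

Sufficiency of $\rho_1<1$ is the counterpart for (2) of the circle criterion in [7, Theorem 3]. The main additions of Theorem IV.2 are the dependence on $D$ and the exact attainment by nonnegative weights.

**Corollary IV.4 (Tuning for a fixed topology).** *Let $\lambda_m=\lambda_{\min}$, $\lambda_M=\lambda_{\max}$ and $c-d=\cosh\gamma$ with $\gamma>0$. Then*
$$\bar\rho_D=\rho_D=e^{-\gamma}\big(D+\sqrt{D^2+1}\big)^{1/D}.$$
*Under the hypothesis of Theorem IV.2(ii), consensus is reached for all admissible sequences with dwell time $D$ if and only if $\sinh(D\gamma)>D$.*

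*Proof.* Here $[a,b]=[-1,1]$, so $h_D(s)=D(1+|s|)/\sqrt{1-s^2}$. This is smallest at $s=0$. ∎

**Corollary IV.5 (Logarithmic loss).** *Let $\lambda_{\min}\le0$, $D\ge16$ and $gD^2\le1/4$. For every choice of $\lambda_m$ and $\lambda_M$,*
$$1-\rho_D\le4g\Big(1+\frac{2D}{\ln(D/4)}\Big).$$

*Proof.* See the Appendix. ∎

**Remark IV.6.** Theorem IV.2 is exact over the class described by Assumptions II.1 and II.2. The extremal matrices have all entries positive, so a prescribed family of sparse graphs may behave better. For unclocked sequences outside the two cases in (iii), and under the hypothesis of (ii), we only show that the worst-case rate lies in $[\rho_D,\bar\rho_D]$.

## V. Analysis of the Restarted Algorithm

Corollary IV.5 limits the speed-up of (2) over plain averaging to order $D/\ln D$. We now show that Algorithm 1 gains a factor of order $D$ in the same range. Define
$$S_t(y)=\tfrac12(1+y)U_{t-1}(y),\qquad\text{so that}\qquad S_t(\cos\theta)=\psi(\theta)\sin t\theta,\quad \psi(\theta)=\tfrac12\cot\tfrac\theta2\le\tfrac1\theta .$$

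If the dwell time is $D$ and $K\le D+1$, each window uses a matrix $\mathbf A_1$ for $t_1\ge1$ rounds and then a matrix $\mathbf A_2$ for $t_2=K-t_1\ge0$ rounds. The pair in Lemma III.1 starts at $(0,2\mathbf x(n_0))$. Applying the lemma twice gives $\mathbf x(n_0+K)=\mathbf W\mathbf x(n_0)$, where
$$\mathbf W=\frac1K\Big[T_{t_2}(\mathbf A_2)S_{t_1}(\mathbf A_1)+S_{t_2}(\mathbf A_2)T_{t_1}(\mathbf A_1)\Big].\tag{7}$$
Since $T_t(1)=1$ and $S_t(1)=t$, the matrix $\mathbf W$ fixes $\mathbf 1$ and leaves $\mathbf 1^\perp$ invariant.

**Theorem V.1 (Acceleration with undetected changes).** *Consider an admissible sequence with dwell time $D$ and $\lambda_{\max}\ge0$. Let $\theta_0=\arccos\lambda_{\max}$, and suppose $K\le D+1$ and $K\theta_0\le\pi/2$. Then each window of Algorithm 1 multiplies $\|\mathbf x-\bar{\mathbf x}\|$ by at most*
$$\frac{S_K(\lambda_{\max})}{K}\le e^{-gK^2/3}.\tag{8}$$
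*The factor $S_K(\lambda_{\max})/K$ is already attained by a fixed matrix with eigenvalue $\lambda_{\max}$. With $K=\min\{D+1,\lfloor g^{-1/2}\rfloor\}$, relative error $\varepsilon\in(0,1)$ is reached in at most*
$$\frac1{\sqrt g}+\Big(\frac{3}{gD}+\frac6{\sqrt g}\Big)\ln\frac1\varepsilon\quad\text{rounds.}$$

*Proof.* Write $\psi_0=\psi(\theta_0)$. For $0\le\alpha\le\psi_0^2$, let $\phi_t=\alpha T_t^2+S_t^2$. We first show that, for $1\le t\le K$,
$$\phi_t(y)\le\phi_t(\lambda_{\max})\qquad\text{for all }y\in[-1,\lambda_{\max}].\tag{9}$$
Let $\theta_*=\pi/(2t)\ge\theta_0$. On $(0,\theta_*]$ the functions $\cos t\theta$, $\theta\psi(\theta)$ and $\sin(t\theta)/\theta$ are nonnegative and nonincreasing. Hence $\phi_t(\cos\theta)$ is nonincreasing there.

For $\theta\ge\theta_*$, the value $\phi_t(\cos\theta)$ is a convex combination of $\alpha$ and $\psi(\theta)^2$. Now $\psi(\theta)^2\le\psi(\theta_*)^2=\phi_t(\cos\theta_*)\le\phi_t(\lambda_{\max})$. Also $\alpha\le\phi_t(\lambda_{\max})$, because $\phi_t(\lambda_{\max})$ is a convex combination of $\alpha$ and $\psi_0^2\ge\alpha$. This proves (9).

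If $t_2=0$, then $\mathbf W=S_K(\mathbf A_1)/K$. In this case (9) with $\alpha=0$ gives the contraction factor, and an eigenvector for $\lambda_{\max}$ attains it.

If $t_2\ge1$, choose
$$\alpha=\psi_0^2\tan(t_1\theta_0)\tan(t_2\theta_0).$$
This lies in $(0,\psi_0^2]$ because $(t_1+t_2)\theta_0\le\pi/2$. For unit vectors $\mathbf u,\mathbf v\perp\mathbf 1$, equation (7) and the Cauchy–Schwarz inequality give
$$\begin{aligned}K\,\mathbf u^T\mathbf W\mathbf v&=\big\langle \sqrt\alpha\, T_{t_2}(\mathbf A_2)\mathbf u,\ \alpha^{-1/2}S_{t_1}(\mathbf A_1)\mathbf v\big\rangle+\big\langle S_{t_2}(\mathbf A_2)\mathbf u,\ T_{t_1}(\mathbf A_1)\mathbf v\big\rangle\\&\le\big[\alpha^{-1}\,\mathbf u^T\phi_{t_2}(\mathbf A_2)\mathbf u\ \ \mathbf v^T\phi_{t_1}(\mathbf A_1)\mathbf v\big]^{1/2}\le\big[\alpha^{-1}\phi_{t_1}(\lambda_{\max})\phi_{t_2}(\lambda_{\max})\big]^{1/2}.\end{aligned}$$
The addition formula for the sine yields
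$$\phi_{t_1}(\lambda_{\max})=\psi_0^2\,\frac{\sin(t_1\theta_0)\sin(K\theta_0)}{\cos(t_2\theta_0)},$$
and likewise with $t_1$ and $t_2$ exchanged. The upper bound therefore equals $\psi_0\sin(K\theta_0)=S_K(\lambda_{\max})$.

Inequality (8) follows from $\psi_0\le1/\theta_0$, from $\sin v\le ve^{-v^2/6}$ on $[0,\pi]$, and from $\theta_0^2\ge2g$.

Finally, $g=2\sin^2(\theta_0/2)\ge4\theta_0^2/\pi^2$, so the stated $K$ satisfies $K\theta_0\le\pi/2$. At most $K+3(gK)^{-1}\ln(1/\varepsilon)$ rounds are needed, and $\lfloor g^{-1/2}\rfloor\ge g^{-1/2}/2$. ∎

Algorithm 1 also converges when the individual graphs are disconnected, a case that the condition of [1] excludes.

**Proposition V.2 (Joint connectivity).** *Let Assumption II.1 hold, with dwell time $D$. Suppose that, for some $L$, the union of the graphs over any $L$ consecutive rounds is connected. Then Algorithm 1 converges geometrically to $\bar{\mathbf x}$ for every $K\le D+1$.*

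*Proof.* On $[-1,1]$ we have $|T_t|\le1$ and $|S_t|\le t$. For $t\ge1$, the second inequality is strict except at $y=1$. By (7),
$$K\|\mathbf W\mathbf v\|\le\|S_{t_1}(\mathbf A_1)\mathbf v\|+\|S_{t_2}(\mathbf A_2)T_{t_1}(\mathbf A_1)\mathbf v\|\le K\|\mathbf v\|.$$
Equality forces $\mathbf A_1\mathbf v=\mathbf v$, and then $\mathbf A_2\mathbf v=\mathbf v$ if $t_2\ge1$. In that case $\mathbf W\mathbf v=\mathbf v$.

Thus $\lceil L/K\rceil$ consecutive windows preserve $\|\mathbf v\|$ only if $\mathbf v$ is fixed by every matrix they use. Such a vector is constant on a connected graph, so the product of these windows has norm less than one on $\mathbf 1^\perp$. There are finitely many patterns of links and change times, and for each pattern the weights range over a compact set. The contraction is therefore uniform. ∎

For the lower bound, an *algorithm* is any deterministic rule with the following property. The estimate $x_i(n)$ depends only on the initial values of agents that can reach $i$ through the links of rounds $1,\dots,n$, one hop per round. The rule may be nonlinear, use unlimited memory and messages, and know the whole sequence $\mathbf A(\cdot)$.

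**Theorem V.3 (Lower bound).** *Let $0<g\le1/16$ and $D,n\ge1$. There are $N$ and an admissible $D$-clocked sequence with $[\lambda_{\min},\lambda_{\max}]=[0,1-g]$ such that every algorithm satisfies, for some $\mathbf x(0)\neq\bar{\mathbf x}$,*
$$\|\mathbf x(n)-\bar{\mathbf x}\|\ge\tfrac13\,e^{-16n\min\{gD,\sqrt g\}}\,\|\mathbf x(0)-\bar{\mathbf x}\|.$$

*Proof.* See the Appendix. ∎

**Remark V.4.** For $g\le1/16$ and $\varepsilon\le1/9$, Theorems V.1 and V.3 show that the optimal number of rounds, in the worst case over $N$, is
$$\Theta\Big(\Big(\frac1{\sqrt g}+\frac1{gD}\Big)\ln\frac1\varepsilon\Big).$$
When $g$ and $D$ are known, this order is the same whether the changes are hidden, announced or known in advance.

**Remark V.5.** Theorems IV.2(i), IV.2(iii) and V.1 use only symmetry, $\mathbf A(n)\mathbf 1=\mathbf 1$ and the spectral bounds. The proof of Theorem V.1 allows any eigenvalues in $[-1,\lambda_{\max}]$ on $\mathbf 1^\perp$, so it covers the gossip operators of [11] by taking $\mathbf A=\mathbf I-\mathbf L$. It relies on each window containing at most one change, and we make no claim under an average dwell time.

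## VI. Numerical Example

The illustrative network in [1, Section VI-B] has $N=20$, $\lambda_{\min}=-0.1922$ and $\lambda_{\max}=0.9477<\cos(\pi/20)$. Theorem IV.2(ii) therefore applies to the class with these bounds. The values below are evaluations of our formulas, not simulations.

- For $\lambda_M=-\lambda_m=\lambda$ and arbitrary switching, [1] guarantees convergence when $\lambda<0.319$. By Corollary IV.3, the exact threshold is $\lambda\approx0.752$.
- The parameters that are optimal for a fixed topology give $\gamma\approx0.425$ and violate the condition of [1]. By Corollary IV.4, they guarantee consensus exactly when $D\ge6$.
- For $D\ge3$, Algorithm 1 with $K=4$ has worst-case factor $0.926$ per round, against $0.948$ for plain averaging.

The gain of Algorithm 1 grows as the gap shrinks. For $g=10^{-6}$ and $D=99$, its guaranteed rate is about $33$ times that of plain averaging.

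## VII. Conclusions

For symmetric weights with $|\lambda_{\min}|\le\lambda_{\max}<\cos(\pi/N)$, the worst-case rate of Chebyshev consensus under clocked switching is given by the one-dimensional minimization (6). When the gap is small, this rate misses the optimal order by a logarithm of the dwell time. A restarted recurrence removes the logarithm without detecting changes, and its order cannot be improved on large networks. Nonsymmetric weights and unknown dwell times are not covered.

## Appendix

### A. Proof of Theorem IV.2

Part (ii) uses two lemmas. The first realizes every symmetric map of a plane by nonnegative weights. The second produces a rotating trajectory, in the spirit of [8], [9].

**Lemma A.1.** *Let $|\lambda_{\min}|\le\lambda_{\max}<\cos(\pi/N)$. There is a plane $\Pi\subseteq\mathbf 1^\perp$ with the following property. Every symmetric map of $\Pi$ with eigenvalues in $[\lambda_{\min},\lambda_{\max}]$ is the restriction of a symmetric stochastic matrix that satisfies Assumption II.2 and whose entries are all at least $(1-\lambda_{\max}/\cos(\pi/N))/N$.*

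*Proof.* The hypothesis gives $\lambda_{\max}>0$, so $N\ge3$. Index the agents modulo $N$, put $\xi=e^{2\pi\mathrm i/N}$, and let
$$\Pi=\{(\operatorname{Re}(u\xi^j))_j:u\in\mathbb C\}.$$
The coordinate $u$ is an isometry up to a constant factor. The shift $(\mathbf Z\mathbf x)_j=x_{j+1}$ acts on $\Pi$ by $u\mapsto\xi u$. The flip $(\mathbf F\mathbf x)_j=x_{-j}$ acts by $u\mapsto\bar u$.

Write any $w\in\mathbb C$ as $p\xi^l+q\xi^{l+1}$ with $p,q\ge0$, and set $\mathbf C_w=p\mathbf Z^l+q\mathbf Z^{l+1}$. For real $w\ge0$, take $\mathbf C_w=w\mathbf I$. This nonnegative circulant multiplies $\Pi$ by $w$. Projecting $w$ on the bisector of $\xi^l$ and $\xi^{l+1}$ shows that its row sum is $p+q\le|w|/\cos(\pi/N)$. Its norm on $\mathbf 1^\perp$ is
$$\max_{1\le j<N}|p+q\xi^j|=|p+q\xi|=|w|.$$

A symmetric map of $\Pi$ has the form $u\mapsto vu+w\bar u$ with $v$ real, and its eigenvalues are $v\pm|w|$. If these lie in $[\lambda_{\min},\lambda_{\max}]$, then $|v|+|w|\le\lambda_{\max}$. Take
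$$\mathbf A=\tfrac12(\mathbf C_v+\mathbf C_v^T)+\mathbf C_w\mathbf F+\frac\delta N\mathbf 1\mathbf 1^T,$$
with $\delta$ chosen so that the row sums equal one. Then $\delta\ge1-\lambda_{\max}/\cos(\pi/N)$. The matrix $\mathbf A$ is symmetric because each $\mathbf Z^l\mathbf F$ is, and it restricts to the given map.

If $v\ge0$, its spectrum on $\mathbf 1^\perp$ lies in $[v-|w|,v+|w|]$. If $v<0$, it lies in $[v-|w|,|w|-v]$, and $|w|-v\le-\lambda_{\min}\le\lambda_{\max}$. ∎

**Lemma A.2.** *Let $s$ minimize $h_D$, and put $\kappa=\kappa_1(h_D(s))$. There are $y_1,y_2\in[a,b]$, a nonzero $X_*\in\mathbb R^{2\times2}$ and an orthogonal matrix $Q$ such that $\Psi(X_*)=\kappa QX_*$. Here $\Psi$ applies $G_D(y_i)$ to the $i$th row of its argument.*

*Proof.* Take $t=D$ in (4), and write $h=h_D(s)>0$. Let $Y$ be the compact set of $y\in[a,b]$ where $|f|=h$. We have $\omega\,\partial_\omega f^2=2fk$. If $fk$ had one strict sign on all of $Y$, a small change of $\omega$ would lower $f^2$ near $Y$ and keep it below $h^2$ elsewhere. This contradicts minimality. Hence there are $y_1,y_2\in Y$ and $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2=1$ and
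$$\alpha_1f(y_1)k(y_1)+\alpha_2f(y_2)k(y_2)=0.\tag{10}$$

Let $\mu_i,\nu_i$ be the numbers in (5) at $y_i$, and choose a unit complex number $\zeta_i$ with $\zeta_i^2=\nu_i\bar\mu_i/|\mu_i\nu_i|$. Then $\mu_i\zeta_i$ and $\nu_i\bar\zeta_i$ have the same argument. So $G_D(y_i)\zeta_i=\kappa\eta_i$, where $\eta_i=\mu_i\zeta_i/|\mu_i|$, and
$$\eta_i^2-\zeta_i^2=\frac{\nu_i(\mu_i-\bar\mu_i)}{|\mu_i\nu_i|}=\frac{2f(y_i)k(y_i)}{h\sqrt{1+h^2}}.$$
By (10), $\sum\alpha_i\eta_i^2=\sum\alpha_i\zeta_i^2$.

For a unit vector $\zeta\in\mathbb R^2$, the matrix $\zeta\zeta^T$ is an affine function of the complex number $\zeta^2$. Therefore $\sum\alpha_i\eta_i\eta_i^T=\sum\alpha_i\zeta_i\zeta_i^T$. Let $X_*$ and $X'$ have rows $\sqrt{\alpha_i}\,\zeta_i^T$ and $\sqrt{\alpha_i}\,\eta_i^T$ respectively. Then $X'^TX'=X_*^TX_*$, so $X'=QX_*$ for some orthogonal $Q$. Finally, $\Psi(X_*)=\kappa X'$. ∎

**Proof of (i).** Take the minimizing $s$. Apply Lemma IV.1 to each complete block and to the last incomplete one. The norm $\|\mathbf z(0)\|$ is at most a constant times $\|\mathbf e(0)\|$, and $\|\mathbf e(n)\|$ is at most a constant times $\|\mathbf z(n)\|$. The claim follows from $\|\mathbf x(n)-\bar{\mathbf x}\|\le2\tau(c-d)^n\|\mathbf e(n)\|$.

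**Proof of (ii).** We take $\mathbf x(0)\in\Pi$ and use only matrices from Lemma A.1. Thus $\mathbf B(n)$ can act on $\Pi$ as any symmetric map with spectrum in $[a,b]$. In an orthonormal basis of $\Pi$, write $\mathbf z$ as a $2\times2$ matrix whose columns are its two components. Let $X_j$ be this matrix at round $(j+1)D$.

By Lemma A.2, the linear map $\Phi=Q^{-1}\Psi$ has the real eigenvalue $\kappa$. Hence there is a nonzero linear functional $\ell$ with $\ell\circ\Phi=\kappa\ell$.

In the first block, let $\mathbf B$ act on $\Pi$ as $y\mathbf I$, with $y\in[a,b]$. Then $\mathbf e(n)=T_n(y)\mathbf e(0)$ for $0\le n\le D$, so $X_0$ is the outer product of $\mathbf e(0)$ with
$$\big(\omega(T_D(y)+T_{D-1}(y)),\ T_D(y)-T_{D-1}(y)\big).$$
The polynomials $T_D$ and $T_{D-1}$ are linearly independent on $[a,b]$, so these outer products span $\mathbb R^{2\times2}$. We may therefore choose $y$ and $\mathbf e(0)$ with $\ell(X_0)\ne0$.

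In the block leading from $X_j$ to $X_{j+1}$, let $\mathbf B$ act as $Q^j\operatorname{diag}(y_1,y_2)Q^{-j}$. Then $X_{j+1}=Q^j\Psi(Q^{-j}X_j)$. It follows that $Q^{-j}X_j=\Phi^j(X_0)$ and
$$\ell(Q^{-j}X_j)=\kappa^j\ell(X_0).$$
Since $Q$ is orthogonal, $\|\mathbf z((j+1)D)\|$ is at least a positive constant times $\kappa^j$. Hence $\limsup\kappa^{-n/D}\|\mathbf e(n)\|>0$. The claim follows from $T_n(c-d)\le\tau(c-d)^{-n}$.

**Proof of (iii).** Split rounds $1,\dots,n$ into intervals on which $\mathbf A$ is constant. This can be done with all lengths in $[D,2D)$, except for at most two intervals shorter than $D$. Lemma IV.1 then gives the bound as in (i). The equality $\bar\rho_1=\rho_1$ is immediate.

Suppose $[\lambda_m,\lambda_M]\subseteq[\lambda_{\min},\lambda_{\max}]$, that is, $a\le-1$ and $b\ge1$. We have $|U_{t-1}|\le U_{t-1}(b)$ on $[s,b]$ and $|U_{t-1}|\le|U_{t-1}(a)|$ on $[a,s]$. The maximum defining $h_t(s)$ is therefore attained at $y=a$ or $y=b$.

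Let $y$ be either endpoint, with $|y|=\cosh\eta$, and put $R=|y-s|/\sqrt{1-s^2}$. The identity
$$(y-s)^2-(y^2-1)(1-s^2)=(1-ys)^2$$
shows that $R\ge\sinh\eta$. If $\eta>0$, the contribution of $y$ to $\ln\kappa_1(h_t(s))$ is $\operatorname{arsinh}(R'\sinh t\eta)$, with $R'=R/\sinh\eta\ge1$. If $\eta=0$, it is $\operatorname{arsinh}(Rt)$.

Both functions vanish at $t=0$ and are concave for $t\ge0$. For the first, this holds because the squared derivative is proportional to $(1+\sinh^2t\eta)/(1+R'^2\sinh^2t\eta)$. Their quotients by $t$ are thus nonincreasing, and the maximum over $t$ in (6) occurs at $t=D$. ∎

### B. Proof of Corollary IV.5

We may assume $\rho_D<1$. Write $c-d=\cosh\gamma$ with $\gamma>0$, so that $b=\cosh\gamma-cg$ and $a\le\cosh\gamma-c$.

The norm of $G_D(y)$ is at least its spectral radius. Hence $\rho_D\ge e^{-\gamma}$, and $\rho_D\ge e^{-\gamma}/\tau(|y|)$ for every $y\in[a,b]$ with $|y|\ge1$. In particular $a>-\cosh\gamma$, which gives $c<2\cosh\gamma$. Defining $\eta\ge0$ by $\cosh\eta=\max\{b,1\}$, we also get $\rho_D\ge e^{\eta-\gamma}$. Therefore
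$$2ge^\gamma\ge cg\ge\cosh\gamma-\cosh\eta=\tfrac12(e^\gamma-e^\eta)(1-e^{-\gamma-\eta})\ge\tfrac12e^\gamma(1-\rho_D)(1-e^{-\gamma}).$$
This gives $1-\rho_D\le4g/(1-e^{-\gamma})\le4g(1+1/\gamma)$.

It remains to prove $\gamma\ge\ln(D/4)/(2D)$. This is clear if $\gamma\ge1$, so assume $\gamma<1$. Then $c<4$ and $1-b\le cg\le D^{-2}$. Since $U_{D-1}\ge D$ on $[1,\infty)$ and $|U_{D-1}'|\le D^3/3$ on $[-1,1]$, we have $U_{D-1}(b)\ge2D/3$.

We also have $|U_{D-1}|\ge1$ outside $(-1,1)$ and at the points $\cos((j+\frac12)\pi/D)$. Every closed interval of length $1/4>\pi/D$ thus contains a point where $|U_{D-1}|\ge1$. Since $b-a\ge c(1-g)\ge3/4$, there is such a point $y\in[a,b-\frac12]$.

Let $s$ minimize $h_D$, and put $h=h_D(s)$ and $\sigma=\sqrt{1-s^2}$. Then $|y-s|\le h\sigma$ and $|b-s|\le3h\sigma/(2D)$. Consequently
$$\tfrac12\le b-y\le2h\sigma,\qquad\sigma^2\le2(1-s)\le\frac2{D^2}+\frac{3h\sigma}D.$$
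The second inequality gives $\sigma\le(3h+\sqrt2)/D$. Substituting in the first,
$$D/4\le h(3h+\sqrt2)\le4h^2+1\le\kappa_1(h)^2<e^{2D\gamma},$$
where the last step is $\rho_D<1$. ∎

### C. Proof of Theorem V.3

We combine a path-like obstruction, as in [3], with a moving bottleneck, as in [4], [5]. Put $\varrho=\min\{gD,\sqrt g\}$.

**Reduction.** It suffices to find a sequence and a set $\mathcal I$ of $pN$ agents, with $p\ge\frac14e^{-32\varrho n}$, such that at least $N/2$ agents cannot be reached from $\mathcal I$ in $n$ rounds.

Indeed, take as $\mathbf x(0)$ the indicator of $\mathcal I$ or its negative. The two averages are $\pm p$, and each unreached agent gives the same estimate in both cases. The two squared errors therefore add up to at least $Np^2$. The initial squared error is at most $Np$. So in one of the two cases the relative error is at least $\sqrt{p/2}\ge\frac13e^{-16\varrho n}$.

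**Layered matrices.** Partition the agents into layers $V_0,\dots,V_M$ of sizes $N_l$. Put $w_l=\min\{N_l,N_{l+1}\}$ for $0\le l<M$, and $w_{-1}=w_M=0$. Define
$$a_{ij}=a_{ji}=\frac{w_l}{4N_lN_{l+1}}\quad(i\in V_l,\ j\in V_{l+1}),\qquad a_{ij}=\frac1{N_l}\Big(1-\frac{w_{l-1}+w_l}{4N_l}\Big)\quad(i,j\in V_l),$$
with all other entries zero. This matrix is symmetric and stochastic, has positive diagonal, and annihilates vectors with zero sum on every layer.

If $\mathbf v$ equals $v_l$ on $V_l$ and $\delta_l=v_l-v_{l+1}$, then
$$\mathbf v^T(\mathbf I-\mathbf A)\mathbf v=\tfrac14\sum_l w_l\delta_l^2\le\|\mathbf v\|^2.$$
Hence $\mathbf A\succeq0$. If also $\mathbf v\perp\mathbf 1$, then $\|\mathbf v\|^2\le\sum_l N_l(v_l-v_M)^2$. The spectrum on $\mathbf 1^\perp$ therefore lies in $[0,1-g]$ provided that, for all $v_0,\dots,v_M$,
$$\sum_{l<M}N_l(v_l-v_M)^2\le\frac1{4g}\sum_{l<M}w_l\delta_l^2.\tag{11}$$

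**Case $16gD^2\le1$.** Here $\varrho=gD$. Choose a rational $\beta$ with $16gD\le\beta\le\min\{32gD,1/D\}$, and let $J=\lceil n/D\rceil$. Put $m_j=m_0(1+\beta D)^j$, with $m_0$ such that $m_j$ and $\beta m_j$ are integers for all $j\le J$. Let $N=2m_J$.

In block $j=0,\dots,J-1$, take $V_0=\{1,\dots,m_j\}$. Let $V_1,\dots,V_D$ be the next $D$ groups of $\beta m_j$ agents, and let $V_{D+1}$ contain the rest. Keep the last matrix in all later blocks.

All $w_l$ with $0\le l\le D$ equal $\beta m_j$. By Cauchy–Schwarz, the left side of (11) is at most
$$m_{j+1}(D+1)\sum_l\delta_l^2\le\frac{4D}\beta\sum_l w_l\delta_l^2,$$
so (11) holds.

A message advances at most one layer per round. By induction, $\mathcal I=\{1,\dots,m_0\}$ reaches only agents in $\{1,\dots,m_j\}$ during the first $j$ blocks. Half of the agents are thus unreached after $n$ rounds, and
$$p=\tfrac12(1+\beta D)^{-J}\ge\tfrac14e^{-\beta n}\ge\tfrac14e^{-32\varrho n}.$$

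**Case $16gD^2>1$.** Here $\sqrt g\le4\varrho$, and we use a fixed matrix. Since $g\le1/16$, there is a rational $q$ with $(1-2\sqrt g)^{-2}\le q\le e^{8\sqrt g}$. Choose an integer $P$ with $q^P\ge2$, and let $M=P+n$. Take integer sizes $N_l=N_0q^l$ for $l<M$, and $N_M=\sum_{l<M}N_l$.

Then $w_l=N_l$ for $l<M$, and
$$\sqrt{N_l}\,(v_l-v_M)=\sum_{j=l}^{M-1}q^{-(j-l)/2}\sqrt{N_j}\,\delta_j.$$
Young's convolution inequality gives (11), because $(1-q^{-1/2})^{-2}\le1/(4g)$.

The layer $V_M$ contains half of the agents and cannot be reached from $\mathcal I=V_0\cup\dots\cup V_{P-1}$ in $n$ rounds. Finally,
$$p=\frac{q^P-1}{2(q^M-1)}\ge\tfrac14q^{-n}\ge\tfrac14e^{-32\varrho n}.\qquad∎$$
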